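# Matching Complete Price Differentiation in Every Logarithmic-Utility Market Takes Exactly Four Nonlinear Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model of Li and Huang, in which a monopolist sells one limited resource to groups of users with utilities $\theta\ln(1+s)$. The provider knows the composition of the population. It assigns each user to one of $J$ plans according to the user's group, and each plan is an arbitrary menu of quantities and payments. We show that four plans always earn strictly more than complete price differentiation, which charges each group its own unit price. Two bits of information per user therefore suffice, however many groups there are. Three plans do not always suffice: in an explicit family of very large markets, they recover less than 97% of the gain of complete differentiation over a single price. The plans must also be interleaved, since plans that cover consecutive groups may have to be linear in number. Finally, the worst-case ratio between the gain of $J$ plans and the gain of complete differentiation is $2-(2+o(1))\ln J/J$ as $J\to\infty$.

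## I. Introduction

A network provider can separate its users in two ways. It can treat users differently according to what it knows about them, or it can post a menu and let them separate themselves. Li and Huang [1] study both methods for a limited resource and logarithmic utilities. Their benchmark is complete price differentiation ($CP$), which charges each of $I$ groups its own unit price.

Neither of their simpler schemes reaches this benchmark in general. Partial price differentiation ($PP$) uses $J$ unit prices, and its optimal clusters consist of consecutive groups [1, Theorem 4]. Their quantity-based menu needs no information on individual users. It is guaranteed to reach the $CP$ revenue when the groups are far enough apart [1, Theorem 6].

The two methods can be combined, by sorting the users into $J$ classes and giving each class a menu. The number $J$ then measures how much the provider must know about a user. This raises two questions:

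1. How many classes are needed to earn the $CP$ revenue in every market?
2. How fast does the guarantee improve with further classes, and what should the classes look like?

We answer both in the model of [1]. Throughout, a plan may be any menu, and a user cannot leave its assigned plan. By the *gain* of a scheme we mean its revenue in excess of the best single price.

- *Four plans are sufficient.* In every market, an $O(I^2)$ algorithm finds four plans that earn strictly more than $CP$ (Theorem 1).
- *Four plans are necessary in the worst case.* In one explicit family of markets, one, two and three plans obtain asymptotically at most $1/2$, $25/32$ and $7921/8192$ of the $CP$ gain (Theorem 2). These markets are very large, and the gain is a small part of their total revenue.
- *Consecutive classes can be far from optimal.* In some markets, more than $I/27-1$ consecutive classes are needed to do what four interleaved classes do (Theorem 3).
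- *The tradeoff for many plans.* The worst-case ratio of the $J$-plan gain to the $CP$ gain is $2-(2+o(1))\ln J/J$ (Theorem 4).

The closest work outside [1] is by Bergemann, Heumann and Morris [2]. For the Mussa–Rosen model [3] with quadratic cost, they show that one menu guarantees $1/4$ of the efficient surplus, and that this is tight. Our hard market is a discrete form of their Pareto example, and our allocation rule resembles their constant markup. Section VI extends their guarantee from one menu to $J$ menus.

Haghpanah and Siegel [4] and Bergemann, Heumann and Wang [5] combine segmentation with menus. They do not limit the number of segments, and their main concern is consumer surplus. Bergemann, Castro and Weintraub [6] and Jin and Li [7] bound the loss from one or a few posted prices. Bergemann, Yeh and Zhang [8] limit the number of items in a single menu. We know of no earlier result that determines how many menus are needed to match personalized unit prices.

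We borrow two standard tools. One is the randomly shifted grid (see [9], and [7] for a use in pricing). The other is the demand-profile method, which prices each increment of a menu separately [10].

## II. System Model

The provider has $S>0$ units of resource. Group $i\in\{1,\dots,I\}$ contains $N_i$ users with utility $\theta_i\ln(1+s)$, where $\theta_1>\dots>\theta_I>0$. We call these data a *market*. A user's surplus is its utility minus its payment. As in [1], users cannot split their accounts or resell.

We compare against two schemes from [1, Theorems 1 and 2].

1. **Single pricing.** The revenue is $R^{sp}=p^*S$, where $\sum_iN_i(\theta_i/p^*-1)^+=S$.
2. **Complete price differentiation.** Group $i$ buys $(\sqrt{\theta_i/\lambda^*}-1)^+$ at unit price $\sqrt{\theta_i\lambda^*}$, where $\lambda^*$ makes the total demand equal to $S$. The revenue is denoted by $R^{cp}$.

A user who demands $s$ at a unit price pays $\theta s/(1+s)$. The maximum of $\theta s/(1+s)-\mu s$ over $s\ge0$ is $[(\sqrt\theta-\sqrt\mu)^+]^2$. Hence, for every $\mu>0$,

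$$R^{cp}\le \mu S+\Pi(\mu),\qquad \Pi(\mu)\triangleq\sum_iN_i\big[(\sqrt{\theta_i}-\sqrt\mu)^+\big]^2,\tag{1}$$

with equality at $\mu=\lambda^*$.

A *plan* is a set of pairs $(s,T)$, each a nonnegative quantity and payment, that contains $(0,0)$. A *$J$-plan scheme* has two stages. In Stage 1, the provider publishes $J$ plans and assigns each user to one of them. In Stage 2, each user picks a surplus-maximizing pair from its plan, with ties resolved by the provider. The total quantity must not exceed $S$. Let $R_J$ be the supremum of the revenue over such schemes.

The case $J=1$ is the incomplete information setting of [1]. The $PP$ scheme is the case in which every plan is a unit price. Our upper bounds allow the provider to reject users and to split a group among plans. Our constructions do neither.

**Definition 1.** The *guaranteed gain ratio* of $J$ plans is

$$\gamma_J\triangleq\inf\frac{R_J-R^{sp}}{R^{cp}-R^{sp}},$$

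where the infimum is over all markets with $R^{cp}>R^{sp}$.

The fraction is the ratio of the two revenue gains in the sense of [1, Definition 1].

## III. Interleaved Price Differentiation with Four Plans

We first fix the payments within a plan, and then choose the quantities and the assignment.

### A. Payments within a Plan

Call $x=\ln(1+s)$ the *level* of the quantity $s$. Suppose a plan is to serve groups $\theta_{(1)}<\dots<\theta_{(m)}$ at levels $0<x_{(1)}<\dots<x_{(m)}$. Put $x_{(0)}=T_{(0)}=0$ and use the usual screening payments

$$T_{(k)}=T_{(k-1)}+\theta_{(k)}\,(x_{(k)}-x_{(k-1)}).\tag{2}$$

Moving from pair $k-1$ to pair $k$ changes the surplus of a user of type $\theta$ by $(\theta-\theta_{(k)})(x_{(k)}-x_{(k-1)})$. So each of these groups finds its own pair optimal, and a user with $\theta<\theta_{(1)}$ buys nothing. The surplus left to group $(k)$, its *information rent*, is

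$$U_{(k)}=\sum_{l<k}(\theta_{(l+1)}-\theta_{(l)})\,x_{(l)}.\tag{3}$$

Across a gap between the types in a plan, the rent accumulates at the low level of the type below the gap. We will therefore build plans with wide gaps.

### B. Resource Allocation and Plan Assignment

The scheme has parameters $J\ge2$, $a\in(0,1]$ and $r>1$. Group $i$ receives

$$s_i=\big((\theta_i/\mu)^a-1\big)^+,\tag{4}$$

where $\mu$ is the unique solution of $\sum_iN_is_i=S$. The demand at unit price $\mu$ is at least (4), so $\mu\le p^*$. Thus

$$\mu S\le R^{sp}.\tag{5}$$

Call group $i$ *effective* if $v_i\triangleq\theta_i/\mu-1>0$. Given an offset $\omega\in[0,1)$, assign each effective group to plan

$$\lfloor\log_r v_i-\omega\rfloor \bmod J,\tag{6}$$

and charge the payments (2). The other groups may join any plan, and they buy nothing. The quantities (4) do not depend on $\omega$, so every offset meets the resource constraint exactly.

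Put $\epsilon=r^{1-J}$ and $\xi=r^{-W}$, with $W$ uniform on $[0,1)$. Define

$$Q(b)=\int_{\epsilon b}^{b}\frac{b-y}{1+y}\,dy,\qquad D(v)=\mathbb E\sum_{k\ge0}Q(\xi r^{-Jk}v).$$

**Lemma 1.** *If $\omega$ is uniform on $[0,1)$, the payment $T_i$ of a user in an effective group satisfies $\mathbb E[T_i/\mu-s_i]\ge\Phi(v_i)$, where*

$$\Phi(v)\triangleq av-\big((1+v)^a-1\big)+aD(v).$$

Appendix A contains the proof. The term $aD(v)$ is the rent saved by the gaps. The next lemma reduces the comparison with $CP$ to an inequality in one variable.

**Lemma 2.** *Suppose that $\beta\ge1$ and $\Phi(v)\ge\beta(\sqrt{1+v}-1)^2$ for all $v>0$. Then in every market some offset gives a revenue $R$ with*

$$R-R^{sp}\ge\beta\,(R^{cp}-R^{sp}).$$

*If $\beta>1$, then also $R>R^{cp}$.*

*Proof.* For each offset, the revenue is $\mu S+\mu\sum_iN_i(T_i/\mu-s_i)$. By Lemma 1, its mean is at least $\mu S+\beta\Pi(\mu)$, so some offset earns this much. By (1) and (5),

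$$\mu S+\beta\Pi(\mu)=\beta\big(\mu S+\Pi(\mu)\big)-(\beta-1)\mu S\ge\beta R^{cp}-(\beta-1)R^{sp}.$$

The last claim follows from (1) and $\Pi(\mu)>0$. ∎

**Lemma 3.** *For $J=4$, $r=2$ and $a=0.7$, the hypothesis of Lemma 2 holds with $\beta=1.0015$.*

This is proved in Appendix B.

It remains to find a good offset. Increase $\omega$ until $\log_2v_k-\omega$ is an integer for some effective group $k$. No floor in (6) changes on the way. Up to renaming the plans, it is therefore enough to try one assignment for each effective group.

**Algorithm 1** (four interleaved plans).

1. Solve (4) with $a=0.7$. This is the threshold search of [1, Algorithm 2], applied to the numbers $\theta_i^{0.7}$.
2. For each effective group $k$, assign every effective group $i$ to plan $\lfloor\log_2(v_i/v_k)\rfloor\bmod4$, and compute the payments (2).
3. Return the assignment with the largest revenue.

Lemmas 1–3 give the following result.

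**Theorem 1.** *In every market, Algorithm 1 returns a four-plan scheme whose revenue $R$ satisfies*

$$R>R^{cp}\qquad\text{and}\qquad R-R^{sp}\ge1.0015\,(R^{cp}-R^{sp}).$$

*It uses $O(I^2)$ operations, counting a power or a logarithm as one operation.*

### C. Properties

*1) Information.* The menus depend only on $S$ and $\{N_i,\theta_i\}$, which are known in the incomplete information setting of [1]. Beyond this, the provider needs only the two-bit plan index of each user. No separation between the groups is required. A menu may have many entries: what we bound is the number of menus.

*2) Ties.* Multiplying all payments by $1-\delta$, for small $\delta>0$, makes every intended choice strictly optimal. The inequality $R>R^{cp}$ survives, so it does not depend on favorable tie-breaking.

*3) Shape of the menus.* The menu of [1, Section VI] offers every quantity at a unit price that is nondecreasing in the quantity. Its users never pay a unit price above their marginal utility, because they would do better by buying slightly less. Such plans therefore cannot earn more than $R^{cp}$, whatever their number. The menus in (2) are not restricted in this way.

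## IV. Limits of Fewer Plans and of Consecutive Plans

### A. A Bound for Arbitrary Plans

In this section every user has $\theta=1+v$ with $v>0$, and we call $v$ its *value*.

**Lemma 4.** *In any scheme, each nonempty plan $j$ has a nondecreasing function $P_j:[0,\infty)\to(0,\infty]$ with the following properties.*

- *$P_j(z)\ge z$, and $P_j(z)$ is at least the smallest value among the members of the plan.*
- *A member with value $v$ who chooses $(s,T)$ satisfies*

$$T-s\le\Psi_j(v)\triangleq\int_{\{z:\,P_j(z)\le v\}}\big(P_j(z)-z\big)\,dz.$$

The proof is in Appendix C. One may read $P_j(z)$ as the price of the increment at level $z$, and $z$ as its cost. Each $\Psi_j$ is nonnegative and nondecreasing. Since the total quantity is at most $S$, the revenue satisfies

$$R\le S+\sum_{\text{users }u}\max_j\Psi_j(v_u).\tag{7}$$

### B. Three Plans Are Not Enough

Let $A_n$ be the market with $n$ groups given by

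$$N_k=1,\qquad \theta_k=1+\frac1{\sqrt k},\qquad S=\sum_{k=1}^n(\sqrt{\theta_k}-1).$$

Let $M(y)$ be the number of users with value at least $y$. Then

$$M(y)\le y^{-2}.\tag{8}$$

**Lemma 5.** *In $A_n$, we have $R^{cp}\ge S+\frac14\ln n-\frac13$ and $S\le R^{sp}\le S+2$.*

*Proof.* The choice of $S$ gives $\lambda^*=1$, so $R^{cp}=S+\Pi(1)$. For $0\le v\le1$,

$$(\sqrt{1+v}-1)^2\ge v^2/4-v^3/8.\tag{9}$$

The first bound follows from $\sum_{k\le n}1/k\ge\ln n$ and $\sum_kk^{-3/2}<8/3$.

At unit price 1 the demand exceeds $S$, so $p^*=1+y$ with $y>0$. The total demand at any price $1+y$ is at most

$$\sum_{k\le y^{-2}}k^{-1/2}\le 2/y.\tag{10}$$

Hence $R^{sp}-S=yS\in[0,2]$. ∎

Define $\alpha_0=0$ and $\alpha_J=(1+\alpha_{J-1})^2/4$. This sequence increases, and

$$\alpha_1=\tfrac14,\qquad\alpha_2=\tfrac{25}{64},\qquad\alpha_3=\tfrac{7921}{16384}<\tfrac12 .$$

**Theorem 2.** *In $A_n$, we have $R_J\le S+2+\frac{\alpha_J}2\ln n$. Consequently $\gamma_J\le2\alpha_J$, and in particular $\gamma_3\le7921/8192<0.967$.*

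*Proof.* Moving the maximum in (7) inside the integral gives $R\le S+\int_0^\infty\Lambda(z)\,dz$, where

$$\Lambda(z)=\sum_u\max\Big(\{0\}\cup\{P_j(z)-z:\ P_j(z)\le v_u\}\Big).$$

Fix $z>0$. Let $y_1<\dots<y_m$ be the finite numbers among the $P_j(z)$ that exceed $y_0=z$, so $m\le J$. By (8),

$$\Lambda(z)=\sum_{l=1}^m(y_l-y_{l-1})M(y_l)\le\sum_{l=1}^m\frac{y_l-y_{l-1}}{y_l^2}.$$

We claim that the last sum is at most $\alpha_m/y_0$. This is clear for $m=0$. By induction, the terms with $l\ge2$ add up to at most $\alpha_{m-1}/y_1$. The whole sum is then at most

$$\frac{1+\alpha_{m-1}}{y_1}-\frac{y_0}{y_1^2}\le\frac{(1+\alpha_{m-1})^2}{4y_0}=\frac{\alpha_m}{y_0}.$$

Thus $\Lambda(z)\le\alpha_J/z$. Also $\Lambda(z)\le\sum_uv_u\le2\sqrt n$, and $\Lambda(z)=0$ for $z\ge1$. Splitting the integral at $n^{-1/2}$ gives the revenue bound. The bound on $\gamma_J$ follows from Lemma 5 as $n\to\infty$. ∎

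**Corollary 1.** *The inequality $R_J\ge R^{cp}$ holds in every market if and only if $J\ge4$.*

**Remark 1.** The example is asymptotic. Our estimates give $R_3<R^{cp}$ once $\ln n\ge283$, and the shortfall is a constant share of the gain but not of the revenue.

The shortfall becomes a constant share of total profit if the resource limit is replaced by a constant cost $\mu$ per unit. The $CP$ profit is then $\Pi(\mu)$. By Lemmas 1 and 3, four plans earn at least $1.0015\,\Pi(\mu)$. With the users of $A_n$ and $\mu=1$, the proof above shows that three plans earn less than $0.967\,\Pi(1)$ for large $n$.

### C. Consecutive Plans

Call a scheme *consecutive* if the intervals spanned by the values in different plans have disjoint interiors. Let $B_I$ be the market with $I$ groups given by

$$N_i=2^{i-1},\qquad\theta_i=1+2^{-i/2},\qquad S=\sum_iN_i(\sqrt{\theta_i}-1).$$

**Theorem 3.**

1. *Fix $J$ and let $n\to\infty$. In $A_n$, a consecutive $J$-plan scheme obtains at most $\frac12+o(1)$ of the $CP$ gain. A scheme with $J$ unit prices obtains at most $o(1)$ of it.*
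2. *In $B_I$, a consecutive scheme with revenue at least $R^{cp}$ has more than $I/27-1$ plans.*

See Appendix D for the proof. The consecutive structure of [1, Theorem 4] thus does not carry over to nonlinear plans. A unit price works best on users who are alike, whereas a menu gains from gaps between its users.

## V. The Tradeoff for Many Plans

With more plans, each class can have both narrower intervals and wider gaps. We determine the resulting improvement, including its leading constant.

**Theorem 4.** *As $J\to\infty$,*

$$\gamma_J=2-(2+o(1))\frac{\ln J}{J}.$$

The proof is in Appendix E. The limit is 2 because $CP$ captures only half of the net surplus of a user near the edge of the effective market.

The rate has the following explanation. A user with small value $v$ yields nearly all of its net surplus only if its plan serves no values just below $v$ except very close ones. For a relative loss of order $\eta$, a plan can serve an interval of length about $\eta$ on the scale $\ln v$. It must then skip a length of about $\ln(1/\eta)$. Covering all values takes about $\ln(1/\eta)/\eta$ plans.

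## VI. Connections with Classical Nonlinear Pricing

A $J$-plan scheme uses third-degree differentiation between plans and second-degree differentiation within them. Our arguments also measure how close this combination comes to first-degree differentiation.

Consider the Mussa–Rosen model [3] with quadratic cost. A buyer with value $v>0$ has surplus $vq-T$ from quality $q$, which costs $q^2/2$ to supply. Let $\sigma_J$ be the infimum, over finite populations, of the best $J$-plan profit divided by the efficient surplus $\sum_uv_u^2/2$. For $r>1$, put

$$F_J(r)=\frac{(1-r^{1-J})^2\,(1-r^{-2})}{2\,(1-r^{-2J})\ln r}.$$

**Corollary 2.** *For all $J\ge1$ and $r>1$,*

$$\Big(\frac{1+F_J(r)}2\Big)^2\le\sigma_J\le\alpha_J.$$

*In particular, $\sigma_3<0.484$ and $\sigma_4>0.501$. Moreover, $\sigma_J=1-(1+o(1))\ln J/J$.*

Appendix F gives the proof. For $J=1$, both bounds equal the constant $1/4$ of [2].

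The corollary explains the number four. For small $v$, the logarithmic model is close to the quadratic one, and $CP$ earns $(\sqrt{1+v}-1)^2\approx v^2/4$ above the cost of the resource. This is half of the efficient surplus, and $\sigma_J$ first exceeds one half at $J=4$.

## VII. Numerical Results

Table I collects the bounds for small $J$.

**Table I.** Guaranteed gain ratio.

| Number of plans $J$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Upper bound on $\gamma_J$ | 0.5 | 0.782 | 0.967 | 1.101 |
| Lower bound on $\gamma_J$ | 0 | 0 | 0 | 1.0015 |

The zeros are the trivial bounds obtained by offering the single price.

To illustrate Algorithm 1, take the five-group example of [1] with $S=100$. Here $R^{sp}=88$ and $R^{cp}\approx103.2$. The algorithm finds $\mu\approx0.578$ and the plans in Table II, which earn about $185.7$. The margin is large because, with so few groups, only one group receives any rent.

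**Table II.** Output of Algorithm 1.

| Group | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\theta_i$ | 16 | 8 | 4 | 2 | 1 |
| $N_i$ | 2 | 3 | 5 | 10 | 80 |
| Plan | 3 | 2 | 1 | 0 | 2 |
| Quantity | 9.224 | 5.294 | 2.874 | 1.385 | 0.468 |
| Payment | 37.20 | 12.03 | 5.418 | 1.738 | 0.384 |

## VIII. Conclusion

With logarithmic utilities and one limited resource, four provider-assigned menus always earn more than a separate unit price for every group. Three menus are not enough in every market, and neither is any fixed number of menus for consecutive groups. The guaranteed gain ratio approaches 2, with a deficit of $(2+o(1))\ln J/J$. We have not determined $\gamma_J$ exactly for any $J\ge2$, nor the smallest market in which three plans fail.

## Appendix

### A. Proof of Lemma 1

Measure money in units of $\mu$, and fix an effective group with $v_i=v$. Its type is $1+v$ and its level is $a\ln(1+v)$.

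For $y\le v$, let $\hat x(y)$ be the largest level among the effective groups $l$ in the same plan with $v_l\le y$. Let $\hat x(y)=0$ if there are none. By (3), the rent of the group is

$$U=\int_0^v\hat x(y)\,dy,\qquad\text{where }\hat x(y)\le a\ln(1+y).$$

Let $W$ be the fractional part of $\log_rv-\omega$, which is uniform on $[0,1)$. Put $b_k=r^{-W}r^{-Jk}v$ for $k\ge0$. The intervals $[\epsilon b_k,b_k)$ are disjoint subsets of $(0,v)$. By (6), each consists of $J-1$ grid cells that belong to other plans. On such an interval, $\hat x(y)\le a\ln(1+\epsilon b_k)$. Therefore

$$U\le a\int_0^v\ln(1+y)\,dy-a\sum_{k\ge0}\int_{\epsilon b_k}^{b_k}\ln\frac{1+y}{1+\epsilon b_k}\,dy.$$

The first integral equals $(1+v)\ln(1+v)-v$. Integration by parts shows that the $k$th integral in the sum equals $Q(b_k)$. Hence the payment satisfies

$$a(1+v)\ln(1+v)-U\ge av+a\sum_{k\ge0}Q(b_k).$$

Subtract $s_i=(1+v)^a-1$ and take expectations. ∎

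### B. Proof of Lemma 3

**Step 1: a lower bound on $D$.** Here $\epsilon=1/8$ and

$$Q(b)=b^2\int_{1/8}^1\frac{1-t}{1+bt}\,dt.$$

So $D(v)=v^2\int(1+vu)^{-1}\,\nu(du)$, where the positive measure $\nu$ on $[0,1]$ is defined by

$$\int f\,d\nu=\mathbb E\sum_{k\ge0}(\xi16^{-k})^2\int_{1/8}^1(1-t)\,f(\xi16^{-k}t)\,dt.$$

We have $\mathbb E\xi^2=3/(8\ln2)$ and $\mathbb E\xi^3=7/(24\ln2)$. The mass and first moment of $\nu$ are thus

$$m_0=\frac3{8\ln2}\cdot\frac{256}{255}\cdot\frac{49}{128}=\frac{49}{340\ln2},$$

$$m_1=\frac7{24\ln2}\cdot\frac{4096}{4095}\cdot\frac{245}{1536}=\frac{49}{1053\ln2}.$$

Now $m_1/m_0=340/1053<1/3$ and $0.7\,m_0>0.1455$. By Jensen's inequality,

$$0.7\,D(v)\ge\frac{0.7\,m_0v^2}{1+vm_1/m_0}\ge\frac{0.1455\,v^2}{1+v/3}.\tag{11}$$

**Step 2: a scalar inequality.** Write $\theta=1+v$ and

$$H(v)=\frac{0.145\,v^2}{1+v/3}+0.7v-(\theta^{0.7}-1)-(\sqrt\theta-1)^2.$$

We show that $H\ge0$. Since $H(0)=0$, it suffices to show that $H'\ge0$. With $z=\theta^{-1/2}\in(0,1]$,

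$$H'(v)=0.135+z-0.7z^{0.6}-\frac{3.915\,z^4}{(1+2z^2)^2}.$$

*Case 1: $z\ge1/3$.* Concavity gives $z^{0.6}\le0.4+0.6z$. Hence

$$\frac{H'(v)}{0.145}\ge4z-1-\frac{27z^4}{(1+2z^2)^2}=\frac{(1-z)^2(16z^3+z^2+2z-1)}{(1+2z^2)^2}.$$

The cubic is increasing and equals $10/27$ at $z=1/3$, so $H'\ge0$.

*Case 2: $z<1/3$.* The fraction in $H'$ is at most $3.915/121<0.033$. The concave function $0.7z^{0.6}-z$ is maximized at $z_0=0.42^{5/2}$, where it equals $2z_0/3<0.077$. Hence $H'>0.135-0.077-0.033>0$.

**Step 3: conclusion.** By (11) and Step 2,

$$\Phi(v)\ge(\sqrt\theta-1)^2+\frac{0.0015\,v^2}{3+v}.$$

Finally, $(\sqrt\theta-1)^2=v^2/(2+v+2\sqrt\theta)\le v^2/(3+v)$. Thus $\Phi(v)\ge1.0015(\sqrt\theta-1)^2$. ∎

### C. Proof of Lemma 4

Let $x_1<\dots<x_m$ be the positive levels chosen in plan $j$. Users who choose the same level make the same payment, since otherwise one would switch. Call these payments $T_1,\dots,T_m$, and put $x_0=T_0=0$. Users who choose level zero pay nothing. Let $w_k$ be the smallest value among the users who choose $x_k$.

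Take two users in the plan with types $\theta,\theta'$ and chosen levels $x,x'$. Adding their optimality conditions gives $(\theta-\theta')(x-x')\ge0$. Hence $w_1\le\dots\le w_m$. The user with value $w_k$ who chooses pair $k$ weakly prefers it to pair $k-1$, so

$$T_k-T_{k-1}\le(1+w_k)(x_k-x_{k-1}).$$

Define $P_j(z)=\max\{w_k,z\}$ on $[x_{k-1},x_k)$, and $P_j(z)=\infty$ for $z\ge x_m$. This function is nondecreasing and has the first stated property.

A user with value $v$ who chooses pair $k$ has $v\ge w_k$. It consumes $s=e^{x_k}-1\ge x_k+x_k^2/2$. Therefore

$$T_k-s\le\sum_{l\le k}\int_{x_{l-1}}^{x_l}(w_l-z)\,dz.$$

Wherever the integrand is positive, $P_j(z)=w_l\le v$. The right side is thus at most $\Psi_j(v)$. ∎

### D. Proof of Theorem 3

Both markets satisfy (8). In $B_I$, this holds because $M(2^{-i/2})=2^i-1$.

Let the values in plan $j$ span the interval $[v_j^-,v_j^+]$. By Lemma 4 and (8), the sum of $T-s$ over the members of the plan is at most

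$$\int_{\{z:\,P_j(z)\le v_j^+\}}\frac{P_j(z)-z}{P_j(z)^2}\,dz.$$

The domain lies in $[0,v_j^+]$. For $z\le v_j^-$, the integrand is at most $1/P_j(z)\le1/v_j^-$. For larger $z$, it is at most $1/(4z)$. So the plan contributes at most $1+\frac14\ln(v_j^+/v_j^-)$. Summing over the plans of a consecutive scheme gives

$$R\le S+J+\tfrac14\ln(v_{\max}/v_{\min}).\tag{12}$$

In $A_n$, the bound (12) is $S+J+\frac18\ln n$, and Lemma 5 gives the ratio $\frac12+o(1)$.

Next consider unit prices in $A_n$. By (10), the users charged a price $1+y$ with $y>0$ contribute at most $y\cdot2/y=2$ to the sum of $T-s$. Prices of at most 1 contribute nothing positive. So $J$ unit prices earn at most $S+2J$, which completes part 1.

In $B_I$, we have $\lambda^*=1$. By (9),

$$R^{cp}-S\ge\frac I8-\frac1{16}\sum_{i\ge1}2^{-i/2}>\frac I8-1.$$

The bound (12) is at most $S+J+I(\ln2)/8$. Hence $R\ge R^{cp}$ requires $J>I(1-\ln2)/8-1>I/27-1$. ∎

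### E. Proof of Theorem 4

**Lower bound.** Let $J>102$. Take $a=1$ and $r=J^{1/(J-1)}$, so that $\epsilon=1/J$. We first show that for all $b>0$,

$$Q(b)\ge2(1-102\epsilon)(\sqrt{1+b}-1)^2.\tag{13}$$

For $b\le100$, substitute $y=\epsilon b+(1-\epsilon)y'$. Since $1+y\le(1+100\epsilon)(1+y')$,

$$Q(b)\ge\frac{(1-\epsilon)^2}{1+100\epsilon}\int_0^b\frac{b-y'}{1+y'}\,dy'\ge(1-102\epsilon)\big[(1+b)\ln(1+b)-b\big].$$

The bracket is at least $2(\sqrt{1+b}-1)^2$. Indeed, both vanish at $b=0$, and their derivatives satisfy $\ln(1+b)\ge2(1-1/\sqrt{1+b})$.

For $b>100$,

$$\frac{Q(b)}b\ge\int_{0.01}^1\frac{1-t}{0.01+t}\,dt=1.01\ln50.5-0.99>2,$$

and $b\ge(\sqrt{1+b}-1)^2$. This proves (13).

With $a=1$, we have $\Phi(v)=D(v)\ge\mathbb E\,Q(\xi v)$. Concavity gives $\sqrt{1+\xi v}-1\ge\xi(\sqrt{1+v}-1)$. Also $\mathbb E\xi^2\ge1-\ln r$. For large $J$, Lemma 2 therefore applies with

$$\beta=2\Big(1-\frac{102}J\Big)\Big(1-\frac{\ln J}{J-1}\Big)=2-\frac{2\ln J}J-O\Big(\frac1J\Big).$$

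**Upper bound.** Consider any $J$-plan scheme in $A_n$. Put $L=\frac12\ln n$ and $g_j(t)=2e^{-2t}\Psi_j(e^t)$. The function $\Psi^*=\max_j\Psi_j$ is nondecreasing, and $\Psi^*(1)\le\frac12$. By (7) and the substitution $\kappa=e^{-2t}$,

$$R-S\le\frac12+\int_1^n\Psi^*(\kappa^{-1/2})\,d\kappa=\frac12+\int_{-L}^0\max_jg_j(t)\,dt.\tag{14}$$

Fix a plan $j$. Let $q(v)$ be the length of the interval $\{z:P_j(z)\le v\}$, so $q$ is nondecreasing. Put $V(v)=\int_0^vq(y)\,dy$. By Fubini's theorem, $V(v)=\int_0^{q(v)}(v-P_j(z))\,dz$. Hence $\Psi_j(v)=vq(v)-q(v)^2/2-V(v)$, which for $v=e^t$ reads

$$g_j(t)=1-\Big(1-\frac{q(v)}v\Big)^2-\frac{2V(v)}{v^2}.\tag{15}$$

For $0<\eta\le1/100$, define

$$d_j(t)=(g_j(t)-1+\eta)^+\in[0,\eta],\qquad \ell=\ln(1/\eta),\qquad c=2(1-\sqrt\eta)e^{-2\eta}>1.$$

*Claim.* The integral of $d_j$ over any interval of length $\ell$ is at most $\eta^2/(2c)$.

Suppose that $d_j(t_0)>0$, and put $v_0=e^{t_0}$. By (15), $q(v_0)>(1-\sqrt\eta)v_0$. Since $q$ is nondecreasing, for $h\ge0$ we have

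$$V(v_0e^h)\ge(1-\sqrt\eta)\,v_0^2\,(e^h-1).$$

Using (15) again,

$$d_j(t_0+h)\le(\eta-f(h))^+,\qquad f(h)=2(1-\sqrt\eta)(e^{-h}-e^{-2h}).$$

On $[0,\eta]$ we have $f(h)\ge ch$, so $f(\eta)\ge\eta$. Also $f(\ell)=2(1-\sqrt\eta)(1-\eta)\eta\ge\eta$. As $f$ first increases and then decreases, $f\ge\eta$ on $[\eta,\ell]$. Therefore

$$\int_0^\ell d_j(t_0+h)\,dh\le\int_0^\eta(\eta-ch)^+\,dh=\frac{\eta^2}{2c}.$$

Given an interval of length $\ell$, let $t_0$ approach the infimum of its points with $d_j>0$. If there are no such points, the integral is zero. The claim follows because $d_j$ is bounded.

Now $\max_jg_j\le1-\eta+\sum_jd_j$. By (14) and the claim,

$$R-S\le\frac12+(1-\eta)L+J\Big(\frac L\ell+1\Big)\frac{\eta^2}{2c}.$$

By Lemma 5, $R^{sp}\ge S$ and $R^{cp}-R^{sp}\ge L/2-7/3$. Letting $n\to\infty$ gives

$$\gamma_J\le2\Big(1-\eta+\frac{J\eta^2}{2c\,\ell}\Big).$$

Take $\eta=2\ln J/J$. Then $c=2-o(1)$ and $\ell=(1-o(1))\ln J$. The right side equals $2-(2+o(1))\ln J/J$. ∎

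### F. Proof of Corollary 2

Write $F=F_J(r)$. Give a buyer with value $v$ the quality $av$, where $a=(1+F)/2$. Use the assignment (6), and use the payments (2) with values as types and qualities as levels.

As in Appendix A, the buyer's rent is at most

$$\frac{av^2}2-\frac a2\sum_{k\ge0}(1-\epsilon)^2b_k^2.$$

The mean of this bound is $a(1-F)v^2/2$. The mean profit from the buyer is therefore at least

$$\big(a(1+F)-a^2\big)\frac{v^2}2=\Big(\frac{1+F}2\Big)^2\frac{v^2}2.$$

Some offset attains this guarantee for the whole population, which proves the lower bound.

We have $F_4(2)=49/(170\ln2)>0.4158$, so $\sigma_4>0.501$. For $J\ge2$ and $r=J^{1/(J-1)}$,

$$\Big(\frac{1+F}2\Big)^2\ge F\ge\Big(1-\frac1J\Big)^2\Big(1-\frac{\ln J}{J-1}\Big).$$

For the upper bounds, the proof of Lemma 4 applies with type $v$ in place of $1+v$. It shows that $T-q^2/2\le\Psi_j(v)$. Take the values $v_k=k^{-1/2}$ for $k\le n$. Their efficient surplus is at least $L=\frac12\ln n$.

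The proof of Theorem 2 bounds the profit by $2+\alpha_JL$. Appendix E bounds it by $\big(1-\eta+J\eta^2/(2c\ell)\big)L$ plus a term independent of $n$. Let $n\to\infty$, and take $\eta=2\ln J/J$ in the second bound. ∎
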